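\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Pm}{\mathbb{P}_m}

\begin{document}

\title{A Sharp Threshold for Universal Consistency of Encoder Embedding on Distance and Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoder embedding reduces each row of a distance or kernel matrix to its averages over the classes. We determine when this reduction preserves the Bayes error of the raw data. Suppose there are $K$ classes and $M$ pairwise functions, and the data have a compactly supported density on a manifold of dimension $d\ge2$. If $KM>d$ and a nondegeneracy condition holds, a single polynomial-time classifier that sees only the embedding attains the Bayes error in the limit. For the Euclidean distance and Gaussian kernels on $\R^d$, nondegeneracy is automatic and $KM>d$ is also necessary. If $KM<d$, every smooth choice of pairwise functions reduces some perfectly separable problem to nearly random guessing. Above the threshold, Gaussian kernels of fixed bandwidth also preserve the minimax rate at every H\"older smoothness. These positive results hold even when the limit of the embedding is nearly useless for classification. The missing information is carried by the sampling fluctuation around the limit.
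\end{abstract}

\section{Introduction}

A data set becomes a weighted graph once a distance or kernel is evaluated on all pairs of observations. Graph embedding then offers a way to reduce its dimension. The one-hot encoder embedding \citep{GEE1} is among the simplest choices, as it represents a vertex by its average edge weight to each of the $K$ classes. Several graphs on the same vertices are handled by concatenation \citep{Fusion}.

\citet{Shen} extended the method to distance and kernel matrices and proved a law of large numbers and a central limit theorem for it. That paper also studies discriminant analysis when the limiting embedding is constant on each class. Its optimality statement compares classifiers of the embedded data with one another, and it leaves open how much the embedding itself loses. It asks about the choice of metric, the use of several graphs, and the geometry of the data. Related results treat Gaussian mixtures with the inner product \citep{Multi}, hidden communities in block models \citep{Refine}, and a Bernoulli graph model \citep{Principal}.

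The distribution-free guarantees that we know for comparable methods let a parameter diverge. For latent position graphs with Bernoulli edges, spectral embedding is universally consistent when its dimension tends to infinity \citep{TSP}. The pot-pot plot \citep{PotPot}, which also uses one kernel average per class, is consistent when the bandwidth tends to zero. The encoder embedding keeps both the dimension and the kernel fixed.

In this paper we show that it is nevertheless universally consistent once its dimension $KM$ exceeds the intrinsic dimension of the data (Theorem~\ref{thm1}). The threshold is exact for the Euclidean distance and Gaussian kernels, and no smooth choice of pairwise functions works when $KM$ is smaller than that dimension (Theorem~\ref{thm2}). For Gaussian kernels, even the minimax rate is preserved (Theorem~\ref{thm3}).

The dimension count is that of probabilistic embedding theorems: almost every linear perturbation of a Lipschitz map into more than $d$ dimensions is injective on almost all of a $d$-dimensional measure \citep{Alberti,BGS}; see also \citet{SYC}. We borrow the covering idea behind those results. Here, however, nothing is generic. The kernel and the distribution are arbitrary and fixed, and the limiting embedding may be far from injective (Corollary~\ref{cor2}). With $m$ training points, the only perturbation available is the sampling error of order $m^{-1/2}$. The classifier has to learn to read it from the same $m$ points, without seeing the raw data or knowing the map.

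\section{General Graph Model and Encoder Transformation}

\subsection{Model Definition}

Let $(X,Y)\in\R^p\times[K]$ with $K\ge2$ and $\pi_k=\Prob(Y=k)>0$. Write $P$ for the law of $X$, $P_k$ for its law given $Y=k$, and
\[
\eta_k(x)=\Prob(Y=k\mid X=x),\qquad L^*=1-E\max_k\eta_k(X).
\]
The training pairs $(U_1,V_1),\dots,(U_m,V_m)$ are independent copies of $(X,Y)$. The edge weights between $x$ and $u$ are given by a function $\kappa:\R^p\times\R^p\to\R^M$. Its $M$ coordinates describe $M$ graphs, and $M=1$ is the usual case. We put $q=KM$.

\subsection{Examples}

The main examples of a coordinate of $\kappa$ are:
\begin{itemize}
\item the Euclidean distance $\|x-u\|$;
\item the Gaussian kernel $\exp(-\|x-u\|^2/2\sigma^2)$, with a fixed bandwidth $\sigma>0$;
\item the inner product $x\cdot u$.
\end{itemize}
We call $\kappa$ \emph{standard} if its coordinates are distinct functions of the first two kinds. Throughout, edge weights are determined by their endpoints, so graphs with Bernoulli edges are not covered.

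\subsection{The Encoder Transformation}

For a tuple $Q=(Q_1,\dots,Q_K)$ of compactly supported probability measures, define
\[
F_Q(x)=\Big(\int\kappa(x,u)\,dQ_k(u)\Big)_{k\le K}\in\R^q .
\]

\begin{definition}
Let $m_k=\sum_j1(V_j=k)$. The encoder embedding is the random map $Z=(Z_1,\dots,Z_K)$ given by
\[
Z_k(x)=\frac1{m_k}\sum_{j=1}^m\kappa(x,U_j)1(V_j=k),
\]
with $Z_k=0$ if $m_k=0$. Its limit is $\mu=F_{(P_1,\dots,P_K)}$. An \emph{encoder classifier} $g_m$ is a possibly randomized prediction of $Y$ from $Z(X)$ and $(Z(U_i),V_i)_{i\le m}$. Its error is $L(g_m)=\Prob(g_m\ne Y)$.
\end{definition}

This is the matrix $\mathbf Z=\mathbf A\mathbf W$ of \citet{Shen}, before row normalization.

\subsection{Sample Method}\label{method}

A \emph{patch} is a neighborhood of a piece of a polynomial graph,
\[
\{z\in\R^q:\ \|z_I-a\|\le h_1,\ \ \|z_{I^c}-f(z_I)\|\le h_2\}.
\]
Here $I\subsetneq[q]$ may be empty, and $f$ is a polynomial map of degree less than $q$. Let $\mathcal T_m$ be the set of patches for which $h_1$, $h_2$, the entries of $a$ and the coefficients of $f$ lie in $m^{-2}\mathbb Z\cap[-m,m]$. Then $\log|\mathcal T_m|=O(\log m)$.

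The \emph{patch classifier} is computed as follows.
\begin{itemize}
\item \textbf{Input}: The embedded training data $(Z(U_i),V_i)_{i\le m}$ and the embedded test point $Z(X)$.
\item \textbf{Step 1 (Rounding)}: Draw one $\zeta$ uniformly from $[0,1]^q$. Put $R(z)=\lfloor mz+\zeta\rfloor/m$ coordinatewise, and $\tilde Z=R\circ Z$.
\item \textbf{Step 2 (Peeling)}: For each class $k$, start with all the points $\tilde Z(U_i)$. Among the patches in $\mathcal T_m$ containing at least $m_0=\lceil\log^2m\rceil$ remaining points, select one in which the remaining points have the largest fraction of label $k$. Record this fraction and remove these points. Repeat until no patch qualifies.
\item \textbf{Step 3 (Estimation)}: If the first selected patch containing $z$ is the $j$th one, let $\hat\eta_k(z)$ be the smallest of the first $j$ recorded fractions. If none contains $z$, let $\hat\eta_k(z)=0$.
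\item \textbf{Output}: The label $\arg\max_k\hat\eta_k(\tilde Z(X))$.
\end{itemize}
Step 2 adapts the greedy method of \citet{KS} for probabilistic decision lists. The classifier is not told $\kappa$, $p$ or the intrinsic dimension. It uses $O(\log m)$ bits of each coordinate, and its running time is polynomial in $m$ for fixed $q$.

\section{Asymptotic Theorems}

The letters $c,C$ denote positive constants that do not depend on $m$ and may change from line to line. We write $\Pm$ for an average over the training sample.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $P$ has compact support $S$. For some $d\ge2$, it is carried by countably many smooth embedded $d$-dimensional submanifolds of $\R^p$, and is absolutely continuous with respect to $d$-dimensional Hausdorff measure.
\item[(A2)] $\kappa$ is continuous, and is $C^\infty$ off the diagonal. On bounded sets, $\|\partial_x^\alpha\kappa(x,u)\|\le C_\alpha\|x-u\|^{1-|\alpha|}$ for every $\alpha\ne0$.
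\item[(A3)] There is $c>0$ such that, for all $k\in[K]$, $x,x'\in S$ and $w\in\R^M$,
\[
\int\big(w\cdot(\kappa(x,u)-\kappa(x',u))\big)^2\,dP_k(u)\ge c\|w\|^2\|x-x'\|^2 .
\]
\end{itemize}
The first assumption places no smoothness requirement on the density or on the $\eta_k$, and allows $p$ to be much larger than $d$. The second holds for every smooth kernel and for the Euclidean distance. It makes $\kappa$ Lipschitz in $x$ on bounded sets. The third says that the edges to each class can tell two points apart.

\begin{proposition}\label{prop}
Under (A1), assumption (A3) holds in each of the following cases.
\begin{itemize}
\item[(i)] $M=1$, $\kappa$ is one of the three examples, and no $P_k$ is carried by an affine hyperplane.
\item[(ii)] $\kappa$ is standard and $d=p$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose (A3) fails. The $P_k$ have no atoms, so compactness and Fatou's lemma give a class $k$ and a unit vector $w$ such that one of the functions
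\begin{equation}\label{incr}
u\mapsto w\cdot(\kappa(x,u)-\kappa(x',u))\quad(x\ne x'),\qquad
u\mapsto w\cdot\big(D_x\kappa(x,u)v\big)\quad(\|v\|=1)
\end{equation}
vanishes $P_k$-almost surely. In case (i), its zero set lies in a hyperplane, a contradiction.

In case (ii), the function is analytic on the complement of at most two points, which is connected. It vanishes on a set of positive measure, hence identically. A distance term would not be smooth at $u=x$, so its weight is zero. Among the Gaussian terms with nonzero weight, the widest dominates along a ray $u=t\omega$, $t\to\infty$, where $\omega\cdot(x-x')>0$ or $\omega\cdot v\ne0$, respectively. Thus $w=0$, a contradiction.
\end{proof}

\subsection{Universal Consistency}

\begin{theorem}\label{thm1}
Assume (A1)--(A3) and $KM>d$. Then the patch classifier satisfies $L(g_m)\to L^*$. Moreover, for each $k$,
\[
E\big|\hat\eta_k(\tilde Z(X))-\eta_k(X)\big|\to0 .
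\]
\end{theorem}

The proof uses five lemmas. Put $s=d+\frac12$. A \emph{chart} is the restriction $\varphi$ of a smooth embedding to a closed cube in $\R^d$. By (A1), finitely many charts cover all but an arbitrarily small part of $P$, and in each chart $P$ has a Lebesgue density.

\begin{lemma}\label{taylor}
Fix a chart $\varphi$. For a tuple $Q$ of probability measures on $S$, let
\[
H_Q(t)=\sum_k\int\|\varphi(t)-u\|^{1-s}\,dQ_k(u).
\]
Then $\int H_Q(t)\,dt\le C$. If $H_Q(t)<\infty$, there is a polynomial map $f_t$ of degree at most $d$, with coefficients bounded by $CH_Q(t)$, such that
\[
\|F_Q(\varphi(t'))-f_t(t')\|\le CH_Q(t)\|t'-t\|^s
\]
for all $t'$ in the cube. The constant does not depend on $Q$.
\end{lemma}

\begin{proof}
If $t_u$ minimizes $\|\varphi(t)-u\|$, then $\|\varphi(t)-u\|\ge\frac12\|\varphi(t)-\varphi(t_u)\|\ge c\|t-t_u\|$. The integral bound follows because $s-1<d$.

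Put $\rho=\|\varphi(t)-u\|$ and $v=\|t'-t\|$. The derivatives of $\kappa(\varphi(\cdot),u)$ of order $j\ge1$ are $O(\rho^{1-j})$ within distance $c\rho$ of $t$. If $v\le c\rho$, the remainder of its Taylor polynomial of degree $d$ is therefore $O(v^{d+1}\rho^{-d})$. If $v>c\rho$, the Lipschitz property bounds the remainder by $C\sum_{j=1}^dv^j\rho^{1-j}$. Both are $O(v^s\rho^{1-s})$. The coefficients are $O(\rho^{1-s})$. Now integrate over $u$.
\end{proof}

The embedded training points are dependent, since they also define $Z$. The next lemma deals with this.

\begin{lemma}\label{uniform}
Let $\mathcal H_m$ be a deterministic family of uniformly bounded functions $\chi(x,z,y)$ with $\log|\mathcal H_m|=o(m)$. Then
\[
E\max_{\chi\in\mathcal H_m}\Big|\Pm\chi(U,\tilde Z(U),V)-E\big[\chi(X,\tilde Z(X),Y)\mid (U_i,V_i)_{i\le m},\zeta\big]\Big|\to0 .
\]
\end{lemma}

\begin{proof}
We may assume that all $m_k>0$, so that $Z=F_Q$ for the empirical class laws $Q$. Fix $\theta>0$ and finitely many charts covering mass at least $1-\theta$. Divide their domains into cubes of side of order $(m\log^2m)^{-1/s}$. Since $s>d$, there are $O(m^{1-c})$ cubes.

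Call a cube good if it contains a point where $H_Q\le\log m$. By Lemma~\ref{taylor}, the other cubes have total volume $O(1/\log m)$. Thus the union $G$ of the images of the good cubes satisfies $P(G)\ge1-\theta-o(1)$, with a deterministic $o(1)$.

On each good cube take the polynomial of Lemma~\ref{taylor} at such a point, with coefficients rounded to $m^{-2}\mathbb Z$. Resolve overlaps by a fixed ordering of the cubes. This gives a map $f$, set to zero outside $G$, with
\[
\|Z-f\|\le C/(m\log m)\quad\text{on }G.
\]
The pair $(f,G)$ is independent of $\zeta$ and ranges over a deterministic family of log-cardinality $o(m)$.

Given $\zeta$, Hoeffding's inequality and a union bound give uniform convergence of the averages of $1_G$ and of $\chi(x,R(f(x)),y)$, over all $(f,G,\chi)$. For each $x\in G$, the probability over $\zeta$ that $R(f(x))\ne\tilde Z(x)$ is $O(1/\log m)$. Replacing $R\circ f$ by $\tilde Z$ therefore changes the expected maximum by at most $C\theta+o(1)$, where $C$ depends only on the bound for $\chi$. Let $\theta\to0$.
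\end{proof}

The limit $\mu$ may have any rank. The next lemma shows that, on most of the data, its image is locally flat to order $s$ around a polynomial graph. The proof combines the passage from pointwise expansions to Whitney extension \citep{CZ} with the argument behind the Morse--Sard theorem \citep{Morse}.

\begin{lemma}\label{flat}
For each $\theta>0$ there are finitely many compact sets $\Omega\subset S$, whose union has mass at least $1-\theta$, with the following properties. On each $\Omega$ the $\eta_k$ are continuous. There are $I\subset[q]$ with $r=|I|\le d$ and a bi-Lipschitz map $x\mapsto(\mu_I(x),b(x))$ from $\Omega$ into $\R^r\times\R^{d-r}$. For each $x_0\in\Omega$ there is a polynomial map $f_{x_0}$ of degree at most $d$, with coefficients bounded by $C$, such that
\begin{equation}\label{eqflat}
\|\mu_{I^c}(x)-f_{x_0}(\mu_I(x))\|\le C\|x-x_0\|^s\qquad(x\in\Omega).
\end{equation}
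\end{lemma}

\begin{proof}
We repeatedly discard sets of arbitrarily small mass. Work in one chart, on a compact subset of the open cube where $H_{(P_1,\dots,P_K)}$ is bounded. For two points $t,t'$ of this set, the polynomials $f_t,f_{t'}$ of Lemma~\ref{taylor} differ by $O(\|t-t'\|^s)$ on a ball of radius $c\|t-t'\|$ about $t$. By equivalence of norms on polynomials, their derivatives of order $j$ at $t$ differ by $O(\|t-t'\|^{s-j})$. These are the hypotheses of Whitney's extension theorem \citep[Chapter VI, Theorem 4]{Stein}. It gives a $C^{d,1/2}$ map $\bar\mu$ on $\R^d$ that agrees with $\mu\circ\varphi$ on the set.

Split the set according to the rank $r$ of $D\bar\mu$ and the position of a nonzero $r\times r$ minor, with rows $I$. By the inverse function theorem, we may pass to finitely many pieces, each contained in a box of $C^{d,1/2}$ coordinates $(a,b)$ in which
\[
\bar\mu_I=a,\qquad\bar\mu_{I^c}=\psi(a,b).
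\]
On the piece the rank is $r$, so $\partial_b\psi=0$ there. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By induction, $\partial_b^\alpha\psi=0$ almost everywhere on the piece for $1\le|\alpha|\le d$.

By inner regularity and Lusin's theorem, pass to a compact subset on which these identities hold and the $\eta_k$ are continuous. Let $\Omega\subset S$ be its image. If $x,x_0\in\Omega$ have coordinates $(a,b),(a_0,b_0)$, Taylor's formula in $b$ at $(a,b)$ gives
\[
\|\psi(a,b)-\psi(a,b_0)\|\le C\|b-b_0\|^s .
\]
Take $f_{x_0}$ to be the Taylor polynomial of degree $d$ of $\psi(\cdot,b_0)$ at $a_0$.
\end{proof}

In contrast, the sampling fluctuation cannot concentrate near a graph.

\begin{lemma}\label{ball}
Let $W\in\R^q$ have $K$ independent blocks in $\R^M$. Suppose each block is a sum of $\Theta(m)$ i.i.d.\ centered vectors, divided by a number of order $m$. Suppose the summands have norm at most $C\rho$ and covariance at least $c\rho^2\mathrm{Id}$. Put $\sigma=\rho/\sqrt m$. If $\Gamma$ is the graph of a $C$-Lipschitz map from a subset of $\R^I$ to $\R^{I^c}$, and $h\ge\rho/m$, then
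\[
\Prob(\operatorname{dist}(W,\Gamma)\le h)\le C(h/\sigma)^{q-|I|}.
\]
\end{lemma}

\begin{proof}
We may assume $h\le\sigma$. The inequality of \citet{Esseen} states that a random vector $\xi\in\R^M$ satisfies
\begin{equation}\label{esseen}
\sup_z\Prob(\|\xi-z\|\le v)\le C_Mv^M\int_{\|\tau\|\le1/v}|Ee^{i\tau\cdot\xi}|\,d\tau .
\end{equation}
Each summand has characteristic function of modulus at most $e^{-c\rho^2\|\tau\|^2}$ for $\|\tau\|\le c/\rho$. Split every sum in half to write $W=W'+W''$ with independent terms. By \eqref{esseen}, applied to each block, each of $W',W''$ lies in a given ball of radius $Ch$ with probability $O((h/\sigma)^q)$.

If $\|W-z\|\le Ch$ and $\|z\|\ge2Ch$, one of $W',W''$ has norm at least $\|z\|/4$. Apply Hoeffding's inequality to that term and the preceding bound to the other. For all $z$, this gives
\[
\Prob(\|W-z\|\le Ch)\le C'(h/\sigma)^qe^{-c\|z\|^2/\sigma^2}.
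\]
Above each cube of side $h$ in $\R^I$, the $h$-neighborhood of $\Gamma$ lies in one ball of radius $Ch$. Summing over the cubes contributes a factor $O((\sigma/h)^{|I|})$.
\end{proof}

We now find $o(m/\log^2m)$ patches that locate most training points in the original space. Set
\[
\delta=m^{-1/(2d-1)},\qquad h=\delta^s=\delta/\sqrt m .
\]
Since $d\ge2$, we have $\delta\ge m^{-1/3}$, $\delta^{-d}\le m^{2/3}$ and $1/m=o(h)$.

\begin{lemma}\label{patches}
Fix $\theta>0$. For large $m$ there are deterministic points $x_1,\dots,x_N\in S$, with $N=O(m^{2/3})$, and random patches $T_1,\dots,T_N\in\mathcal T_m$ such that the following hold for every sufficiently large fixed $\ell$. The constant $C$ does not depend on $\ell$.
\begin{itemize}
\item[(a)] No ball of radius $\ell\delta$ contains more than $C\ell^d$ of the $x_j$, and for each $k$,
\[
E\sum_j1(\|X-x_j\|\le\ell\delta)\,|\eta_k(X)-\eta_k(x_j)|\to0 .
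\]
\item[(b)] With probability at least $1-2\theta-o(1)$, some $j$ satisfies $\|U_1-x_j\|\le\delta$ and $\tilde Z(U_1)\in T_j$.
\item[(c)] $E\,\#\{j:\|U_1-x_j\|>\ell\delta,\ \tilde Z(U_1)\in T_j\}\le C/\ell+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a maximal $\delta$-separated subset of each $\Omega$ in Lemma~\ref{flat}, and list all these points as $x_j$. The bi-Lipschitz coordinates give the bound on $N$ and the count in (a). The limit in (a) holds because $\eta_k$ is uniformly continuous on $\Omega$ and $\Prob(0<\operatorname{dist}(X,\Omega)\le\ell\delta)\to0$.

For $x_j\in\Omega$, with the index set $I$ of that $\Omega$, define
\[
B_j(\lambda)=\{z:\|z_I-\mu_I(x_j)\|\le\lambda\delta,\ \ \|z_{I^c}-f_{x_j}(z_I)\|\le\lambda h\}.
\]
Let $\Delta=Z-\mu$, which is bounded on $S$, and let $\Lambda$ be a large constant. Obtain $T_j$ by rounding the parameters of the patch $\Delta(x_j)+B_j(2\Lambda)$. Write $W_j=\Delta(x)-\Delta(x_j)$, so that $Z(x)-\Delta(x_j)=\mu(x)+W_j$. Since $1/m=o(h)$, for large $m$,
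\begin{equation}\label{sandwich}
\mu(x)+W_j\in B_j(\Lambda)\ \Longrightarrow\ \tilde Z(x)\in T_j\ \Longrightarrow\ \mu(x)+W_j\in B_j(3\Lambda).
\end{equation}

Condition on the labels and on $U_1=x\in S$. We may assume $m_k\ge\pi_km/2$ for all $k$, since the complement has exponentially small probability. Put $\rho_j=\|x-x_j\|$. The $k$th block of $W_j$ is the average, over the $i$ in class $k$, of
\[
\kappa(x,U_i)-\kappa(x_j,U_i)-(\mu_k(x)-\mu_k(x_j)).
\]
These terms are $O(\rho_j)$. The term $i=1$ is deterministic, and the others are independent and centered.

For (b), let $x\in\Omega$ and choose $x_j$ from the same $\Omega$ with $\rho_j\le\delta$. By \eqref{eqflat}, $\mu(x)\in B_j(C)$. Also $E\|W_j\|\le C\delta/\sqrt m=Ch$. By Markov's inequality, we can fix $\Lambda$ so large that the first event in \eqref{sandwich} has probability at least $1-\theta$.

For (c), let $x\in S$ be arbitrary, and consider the $x_j$ from one $\Omega$. The set $B_j(3\Lambda)$ lies within $C_1\delta$ of $\mu(x_j)$, for some constant $C_1$. If $\|\mu(x)-\mu(x_j)\|>(C_1+1)\delta$, the last event in \eqref{sandwich} requires $\|W_j\|\ge\delta$. By Hoeffding's inequality, all such $j$ together contribute at most $CNe^{-cm\delta^2}=o(1)$.

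It remains to treat the $j$ with
\begin{equation}\label{fiber}
\|\mu(x)-\mu(x_j)\|\le(C_1+1)\delta,\qquad\rho_j>\ell\delta .
\end{equation}
By (A3), the covariance of the summands is at least $(c\rho_j^2-(C_1+1)^2\delta^2)\mathrm{Id}$, which is at least $\frac12c\rho_j^2\mathrm{Id}$ for large $\ell$. The deterministic term only translates the graph in Lemma~\ref{ball}. That lemma and \eqref{sandwich} give
\[
\Prob(\tilde Z(x)\in T_j)\le C(h\sqrt m/\rho_j)^{q-r}=C(\delta/\rho_j)^{q-r}.
\]
Condition \eqref{fiber} confines the $r$ coordinates $\mu_I(x_j)$ to a ball of radius $O(\delta)$. Hence only $O(2^{n(d-r)})$ of these $j$ have $2^n\delta<\rho_j\le2^{n+1}\delta$. Their total contribution is at most
\[
C\sum_{n:\,2^{n+1}>\ell}2^{n(d-r)}2^{-n(q-r)}=C\sum_{n:\,2^{n+1}>\ell}2^{-n(q-d)}\le C/\ell ,
\]
because $q\ge d+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix $k$, and write $\eta=\eta_k$, $\hat\eta=\hat\eta_k$, $y_i=1(V_i=k)$ and $z_i=\tilde Z(U_i)$. Fix $t\in(0,1]$ and put $O_t=\{z:\hat\eta(z)<t\}$. This is the complement of the union of the patches selected before a recorded fraction first falls below $t$, or before peeling stops. At that moment, every patch has either fewer than $m_0$ remaining points or a fraction below $t$. Consequently,
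\begin{equation}\label{greedy}
\sum_{i:\,z_i\in T\cap O_t}(y_i-t)\le m_0\qquad\text{for every }T\in\mathcal T_m .
\end{equation}

Take the points and patches of Lemma~\ref{patches}, and put
\[
n_{ij}=1(\|U_i-x_j\|\le\ell\delta,\ z_i\in T_j\cap O_t).
\]
Sum \eqref{greedy} over the $T_j$ with $\eta(x_j)\ge t$. Since $Nm_0=o(m)$, part (c) and exchangeability give
\[
E\,\frac1m\sum_i\sum_{j:\,\eta(x_j)\ge t}n_{ij}(y_i-t)\le C/\ell+o(1).
\]
The sum of the $n_{ij}$ over these $j$ is a function of $(U_i,z_i)$, bounded by $C\ell^d$. It is specified by at most $N+m/m_0$ patches, so it ranges over a deterministic family of log-cardinality $o(m)$. For the test point, $1(Y=k)-\eta(X)$ has mean zero given $X$, the training data and $\zeta$. Lemma~\ref{uniform} therefore allows us to replace $y_i$ by $\eta(U_i)$ at a cost of $o(1)$.

By part (a), we may next replace $\eta(U_i)$ by $\eta(x_j)$. The inner sum becomes $\sum_jn_{ij}(\eta(x_j)-t)_+$, now over all $j$. By (a) again, we may replace this by $\sum_jn_{ij}(\eta(U_i)-t)_+$. Part (b) then yields
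\[
E\,\Pm\big[1(\hat\eta(\tilde Z(U))<t)\,(\eta(U)-t)_+\big]\le2\theta+C/\ell+o(1).
\]
Let $m\to\infty$, then $\ell\to\infty$, then $\theta\to0$. The left side tends to zero for every $t$. Integrating over $t$ gives
\[
E\,\Pm\big(\eta(U)-\hat\eta(\tilde Z(U))\big)_+^2\to0 .
\]

On each removed group of points, $\hat\eta$ is at most the recorded fraction, and on the unremoved points it is zero. Hence $\sum_i\hat\eta(z_i)\le\sum_iy_i$, and $E\,\Pm(\hat\eta-\eta)\le0$. Since $|\hat\eta-\eta|=(\hat\eta-\eta)+2(\eta-\hat\eta)_+$, we obtain $E\,\Pm|\hat\eta-\eta|\to0$.

The function $\hat\eta$ is specified by at most $m/m_0$ patches and as many fractions with denominator at most $m$. Lemma~\ref{uniform} thus transfers this convergence to the test point. Finally, the usual plug-in bound gives $L(g_m)-L^*\le\sum_kE|\hat\eta_k(\tilde Z(X))-\eta_k(X)|$.
\end{proof}

The last display of Lemma~\ref{patches} explains the threshold. Where $\mu$ has rank $r$, it collapses $d-r$ dimensions of the data and leaves $q-r$ dimensions of the embedding unused. The sampling fluctuation separates the collapsed points within the unused dimensions. This succeeds when $q-r>d-r$, whatever the value of $r$.

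\subsection{Sharpness of the Threshold}

For a fixed map $G$, let $L^*(G)$ be the Bayes error for predicting $Y$ from $G(X)$. Then $L^*(Z)$ is the best error available from $Z(X)$ to someone who knows the distribution and the raw training data. Every encoder classifier has $L(g_m)\ge EL^*(Z)$.

\begin{theorem}\label{thm2}
In each case below, there is a distribution with equal priors, a compactly supported density on $\R^p$ and $L^*=0$ for which the stated conclusion holds.
\begin{itemize}
\item[(a)] If $\kappa$ satisfies (A2), $KM<p$ and $\epsilon>0$, then $L^*(\mu)\ge1-1/K-\epsilon$ and, almost surely, $\liminf_mL^*(Z)\ge1-1/K-\epsilon$.
\item[(b)] If $\kappa$ is standard and $KM=p$, then almost surely $\liminf_mL^*(Z)\ge c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Closeness of maps refers to the Lipschitz norm, that is, the supremum plus the Lipschitz constant, on a large ball. We use two facts.

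First, if the classes have compactly supported densities, then $\mu$ is $C^1$ and $Z\to\mu$ almost surely. Indeed, $D_x\kappa(x,u)$ is bounded, and is continuous at each $x$ for all $u\ne x$. Its expected oscillation over a small neighborhood of any $x$ is therefore small. Compactness and the law of large numbers give uniform convergence of the derivatives.

Second, let $\Phi:\R^p\to\R^p$ be $C^1$ with $D\Phi(x)$ invertible, and let $O$ be any sufficiently small ball about $x$. By the contraction principle, there are a ball $O'\supset O$ and a cube $\Xi$ such that every $\Phi'$ close to $\Phi$ is bi-Lipschitz on $O'$, with
\begin{equation}\label{box}
\Phi'(O)\subset\Xi\subset\Phi'(O').
\end{equation}
As $\Phi'\to\Phi$, the image of the uniform law on $O$ converges in total variation. This follows from the change of variables formula and Scheff\'e's lemma.

(a) Let $r\le q<p$ be the largest rank of $DF_Q(x)$, over finitely supported $Q$ and points $x$ outside the supports. Then $DZ$ has rank at most $r$ almost everywhere once all $m_k>0$. Passing to the limit, the same holds for $D\mu$ under any compactly supported class densities.

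Choose $Q$ and $x_0$ attaining $r$, and a nonzero $r\times r$ minor with rows $I$. Move the atoms slightly and spread them over small balls. The $Q_k$ now have densities and disjoint supports, and the minor remains nonzero on a ball $B$ about $x_0$ disjoint from these supports. Let $\nu$ be uniform on $B$, and let $F$ be the map associated with the laws $(1-\lambda)\nu+\lambda Q_k$.

Fix $\theta>0$. For each $x\in B$, the minor of $DF(x)$ is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. By Fubini's theorem, we can fix $\lambda\in(0,\theta)$ for which it is nonzero almost everywhere on $B$. Since $r<p$, Fubini's theorem also gives a vector $\omega$ outside the row space of $DF_I(x)$ for almost every $x\in B$.

At each such $x$, complete $(F_I(x),\omega\cdot x)$ by linear coordinates to a map $\Phi$ with invertible derivative. By Vitali's theorem, finitely many disjoint balls $O\subset B$, as in the second fact, cover $\nu$-mass at least $1-\theta$.

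Let $G$ be close to $F$, with derivative of rank at most $r$ almost everywhere. Define $\Phi'$ by replacing $F_I$ with $G_I$ in $\Phi$. On the cube $\Xi$ in \eqref{box}, the $I$-components of the Lipschitz map $G\circ\Phi'^{-1}$ are its first $r$ variables. The rank bound forces its derivatives in all other variables to vanish almost everywhere. Hence $G$ is a function of $G_I$ on $O$.

Now cut $B$ into stripes of width proportional to $\tau$, and set
\[
P_k=(1-\lambda)\,\nu\big(\,\cdot\mid\lfloor\omega\cdot x/\tau\rfloor\equiv k \bmod K\big)+\lambda Q_k .
\]
These laws are mutually singular, so $L^*=0$. As $\tau\to0$, the conditional laws have bounded densities and converge weakly to $\nu$. The functions $\kappa(x,\cdot)$ and $D_x\kappa(x,\cdot)$ form compact families in $L^1(B)$, so $\mu\to F$.

For $X$ uniform on $O$, the pair $(F_I(X),\omega\cdot X)$ has a density $f(a,b)$. As $\tau\to0$,
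\[
\int f(a,b)\,1(\lfloor b/\tau\rfloor\equiv k\bmod K)\,db\to\frac1K\int f(a,b)\,db\quad\text{in }L^1(da).
\]
This is clear for continuous $f$ of compact support, and extends by approximation. By the second fact, replacing $F$ with $G$ changes the left side by $o(1)$ in $L^1$ as $G\to F$, uniformly in $\tau$. Thus, on each $O$, the label is asymptotically uniform and independent of $G(X)$. As $\tau\to0$ and $G\to F$, we get
\[
L^*(G)\ge(1-\theta)^2(1-1/K)-o(1).
\]
Fix $\theta$ and then $\tau$ small. Apply this to $G=\mu$ and, by the first fact, to $G=Z$ for all large $m$.

(b) Fix $x_0\ne0$. We claim that the matrices
\[
J(u)=D_x\kappa(x_0,u)+D_x\kappa(x_0,-u),\qquad u\ne\pm x_0,
\]
span $\R^{M\times p}$. Suppose their rows satisfy $\sum_lv_l\cdot J_l(u)=0$ for all $u$. The distance term is discontinuous at $u=x_0$ unless its $v_l$ is zero. Among the Gaussian terms with $v_l\ne0$, the widest dominates along $u=t\omega$, where $\omega\cdot x_0>0$ and $\omega\cdot v_l\ne0$. Hence all $v_l$ vanish, proving the claim.

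Choose $u_1,\dots,u_n$ whose matrices span. The determinant of the $p\times p$ matrix with blocks $\sum_iw_{ki}J(u_i)$, $k\le K$, is a nonzero polynomial in $w$. It is thus nonzero for some positive weights. Normalizing them gives laws $Q_k$, symmetric about the origin, with $DF_Q(x_0)$ invertible. Perturb and spread the atoms symmetrically, so that the $Q_k$ have densities and disjoint supports avoiding $\pm x_0$. The map $F_Q$ is even.

Take a small ball $O$ about $x_0$, and let
\[
P_1=(1-\lambda)Q_1+\lambda\,\mathrm{Unif}(O),\quad P_2=(1-\lambda)Q_2+\lambda\,\mathrm{Unif}(-O),\quad P_k=Q_k\ \ (k>2).
\]
Again $L^*=0$. For small fixed $\lambda$ and large $m$, both $Z$ and $Z(-\,\cdot)$ are close to $F_Q$. By the second fact, the images of the two uniform laws under $Z$ are within total variation distance $1/2$. Therefore $L^*(Z)\ge\lambda/(2K)$.
\end{proof}

Proposition~\ref{prop} and Theorems~\ref{thm1} and~\ref{thm2} give the exact threshold.

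\begin{corollary}\label{cor1}
Let $\kappa$ be standard and $p\ge2$. There is an encoder classifier with $L(g_m)\to L^*$ whenever $X$ has a compactly supported density on $\R^p$ if and only if $KM>p$.
\end{corollary}

Thus a single Euclidean distance matrix suffices exactly when $K\ge p+1$. For any $K$, the least sufficient number of Gaussian kernels is $\lfloor p/K\rfloor+1$, and any distinct bandwidths will do. The next corollary shows that the sampling fluctuation is essential to these statements.

\begin{corollary}\label{cor2}
Let $\kappa$ be the Euclidean distance or one Gaussian kernel, let $K>p\ge3$, and let $\epsilon\in(0,1/2)$. There is a distribution for which the patch classifier has $\lim_mL(g_m)\le\epsilon$, while $L^*(\mu)\ge1/2-\epsilon$.
\end{corollary}

\begin{proof}
Take the two-class distribution of Theorem~\ref{thm2}(a). With probability $\epsilon$, independently of $X$, change a label $2$ to a uniform label in $\{3,\dots,K\}$. Then $L^*\le\epsilon$, and Theorem~\ref{thm1} applies. Since $\mu_2=\dots=\mu_K$, the vector $\mu(X)$ carries the same information as before. Splitting a class cannot decrease its Bayes error.
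\end{proof}

\subsection{Rate of Convergence}

Consistency alone would still allow the embedding to slow down learning. For $\beta>0$ and a small $\gamma>0$, let $\mathcal P_\beta$ consist of the distributions for which $X$ has a density on $[0,1]^p$ between $\gamma$ and $1/\gamma$, each $\pi_k\ge\gamma$, and each $\eta_k$ has $\beta$-H\"older norm at most $1/\gamma$. With access to the raw data, the minimax excess error has order $m^{-\beta/(2\beta+p)}$ \citep{Yang}. The lower bound for two classes extends to $K$ classes by giving the others small constant probabilities.

\begin{theorem}\label{thm3}
Let $\kappa$ consist of $M$ Gaussian kernels with distinct fixed bandwidths, and let $KM>p$. For every $\beta>0$ there is an encoder classifier with
\[
\sup_{\mathcal P_\beta}\big(L(g_m)-L^*\big)\le Cm^{-\beta/(2\beta+p)}.
\]
\end{theorem}

\begin{proof}
All constants are uniform over $\mathcal P_\beta$. In this proof, put $h=m^{-2q-1}$ and $\epsilon=m^{-\beta/(2\beta+p)}$. We first show that, for each $x\in[0,1]^p$,
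\begin{equation}\label{inject}
\Prob\big(\exists x'\in[0,1]^p:\ \|x'-x\|\ge2/m,\ \|Z(x')-Z(x)\|\le h\big)\le C/m .
\end{equation}

Since $\max\eta_k\ge\gamma$, H\"older continuity shows that $P_k$ has density at least $c$ on some ball of radius $c$. Let $\xi(u)=(\kappa(x,u)-\kappa(x',u))/\|x-x'\|$. The closure of the family of functions $w\cdot\xi$, over unit $w$ and $x\ne x'$, is compact in $C^2([0,1]^p)$. Its members are nonzero multiples of the functions in \eqref{incr}. They are analytic on $\R^p$, vanish at infinity, and are not identically zero by the proof of Proposition~\ref{prop}. Hence none is constant on a ball.

By compactness, each member has a partial derivative of modulus at least $c$ on a cube of side $c$ inside the ball above. The law of $w\cdot\xi$ under $P_k$ therefore has a component of mass at least $c$, with density at most $C$ and support in $[-C,C]$. Such a component cannot concentrate near an arithmetic progression of spacing at most $2\pi$. It follows that the characteristic function of $\xi$ under $P_k$ has modulus at most $1-c$ for $\|\tau\|\ge1$.

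Condition on labels with all $m_k\ge\gamma m/2$, which fails with exponentially small probability. By \eqref{esseen},
\[
\Prob\Big(\Big\|\sum_{j:\,V_j=k}\xi(U_j)\Big\|\le v\Big)\le C(v^M+e^{-cm}).
\]
The classes are independent, so for $\|x'-x\|\ge1/m$ we get $\Prob(\|Z(x')-Z(x)\|\le Ch)\le C'(m^2h)^q$. The map $Z$ is $C$-Lipschitz. A union bound over an $h$-net of the cube bounds the probability in \eqref{inject} by $Cm^{2q}h^{q-p}\le C/m$.

Next we construct the classifier. A ball of $\alpha$-H\"older functions on the cube has a $v$-net in the supremum norm of log-cardinality $O(v^{-p/\alpha})$ \citep{KT}. For every $\alpha$, all possible maps $Z$ lie in one such ball. Taking $\alpha$ large gives an $(h/m^2)$-net $\mathcal F$ of continuous maps for them. Let $\mathcal E$ be an $\epsilon$-net for the possible vectors $(\eta_k)_{k\le K}$. Both nets can be chosen with log-cardinality $O(m\epsilon^2)$.

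Round as in Step 1 of Section~\ref{method}, but with mesh $h/m$. For $(f,e)\in\mathcal F\times\mathcal E$, define
\[
\hat x_f(z)\in\arg\min_{x\in[0,1]^p}\|f(x)-z\|,\qquad g_{f,e}(z)=\arg\max_ke_k(\hat x_f(z)).
\]
Let $g_m$ minimize the training error among these rules.

Let $f_0\in\mathcal F$ be closest to $Z$. At each point, $R\circ Z$ and $R\circ f_0$ agree except with probability $O(1/m)$ over $\zeta$. Given $\zeta$, apply Hoeffding's inequality to the finitely many rules $g_{f,e}\circ R\circ f'$, with $f'\in\mathcal F$. As in Lemma~\ref{uniform}, the largest difference between the training and test errors of the $g_{f,e}$ has expectation $O(\epsilon)$.

It remains to exhibit one good rule. Let $e_0\in\mathcal E$ be closest to $(\eta_k)$, and put $\hat x=\hat x_{f_0}(\tilde Z(X))$. Then $\|Z(\hat x)-Z(X)\|\le Ch/m\le h$ for large $m$. By \eqref{inject}, $\|\hat x-X\|<2/m$ except with probability $O(1/m)$. The plug-in bound shows that $g_{f_0,e_0}$ has expected excess error $O(\epsilon+m^{-\min(\beta,1)})=O(\epsilon)$.
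\end{proof}

\section{Conclusion}

For the Euclidean distance and Gaussian kernels, the encoder embedding preserves the Bayes error of every compactly supported density exactly when its dimension exceeds that of the data. The same count is sufficient for nondegenerate pairwise functions on manifolds, in any ambient dimension. This addresses three questions of \citet{Shen} at the level of consistency. Above the threshold the choice of metric does not matter, additional graphs contribute through the product $KM$, and the relevant geometric quantity is the intrinsic dimension.

Our results concern the information in the embedding, and we make no claim about numerical performance. The running time of the patch classifier has an exponent that grows quickly with $KM$, and the classifier in Theorem~\ref{thm3} uses exhaustive search. It remains open whether a practical method has the same guarantees, and whether the minimax rate is preserved by the Euclidean distance. Unbounded supports and discontinuous pairwise functions, such as rank correlation, also lie outside our assumptions.

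\end{document}
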